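# Logarithmic Bayes Regret of Linear BayesUCB Requires Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Bayes regret bounds of BayesUCB survive when its Gaussian prior is correct but the reward noise is not Gaussian. In a multi-armed bandit with sub-Gaussian noise, they do. In linear bandits, they fail for every non-Gaussian noise distribution with zero mean and finite variance, even one that matches many Gaussian moments. For each such distribution, we construct a fixed set of $O(\log n)$ actions on which the $n$-round Bayes regret is $\Omega(n)$, although it is polylogarithmic under Gaussian noise. An upper bound shows that the dimension of this instance is optimal up to a $\log\log n$ factor for sub-Gaussian noise. For $\pm1$ noise in lower dimensions $d$, we determine the worst-case cost to be $(\log n)^{\Theta(d)}$. The failure extends to anytime UCB algorithms and Thompson sampling, with regret $n/\mathrm{polylog}(n)$.

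## 1 Introduction

In a *linear bandit*, a learner repeatedly takes one of $K$ actions in $\mathbb R^d$ and observes a noisy linear function of it. In the Bayesian version of the problem, the unknown parameter is drawn from a known prior and the regret is averaged over that draw (Russo and Van Roy, 2014). The usual model has a Gaussian prior and Gaussian noise, mainly because the posterior then has a closed form.

The Bayesian model permits narrow confidence intervals. Frequentist algorithms use a width of about $\sqrt{d\log n}$ standard deviations (Abbasi-Yadkori et al., 2011). BayesUCB uses only $\sqrt{2\log n}$, and Atsidakou et al. (2023) proved that this suffices for polylogarithmic Bayes regret. They also ran its multi-armed version with $\pm\sigma$ noise (their Appendix D), found it robust, and noted that they had no proof of this.

Frequentist UCB analyses do not distinguish Gaussian from sub-Gaussian noise, and the experiment suggests that Bayesian analyses need not either. This raises a question. *If the prior is exactly right, for which noise distributions does linear BayesUCB keep its guarantee?* We show that the Gaussian is the only one. Our contributions are:

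1. We bound the Bayes regret of BayesUCB under sub-Gaussian noise. In a multi-armed bandit, it remains $O(\log^2 n)$, which accounts for the experiment. In a linear bandit, the factor $K$ in the low-order term becomes exponential in $d$.
2. We prove that the exponential factor is necessary for every non-Gaussian noise. The regret is linear already in dimension $O(\log n)$. This is our main result.
3. For $\pm1$ noise, we prove a $(\log n)^{\Omega(d)}$ lower bound, which matches the upper bound up to a constant in the exponent.
4. We prove nearly linear lower bounds for time-varying widths, as in GP-UCB, and for Thompson sampling.

The closest counterexamples that we know (Hamidi and Bayati, 2020) concern Thompson sampling and use a wrong prior or a wrong noise variance. Ours need neither.

Sections 2 and 3 give the setting and algorithms. Section 4 states the bounds, Section 5 compares them to prior works, and Section 6 concludes. The proofs are in Appendix A.

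## 2 Setting

We write $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$, and $\bar\Phi$ for the standard normal tail.

The action set $\mathcal A\subset\mathbb R^d$ is fixed and has $K$ elements. The model parameter is $\theta\sim\mathcal N(\theta_0,\Sigma_0)$, where $\Sigma_0$ is positive semi-definite. Action $a$ has mean reward $\mu_a=a^\top\theta$, and $\sigma_{\max}=\max_a\|a\|_{\Sigma_0}$ is the largest prior standard deviation of a mean reward.

In round $t$, the learner takes action $A_t$ and observes $Y_t=\mu_{A_t}+\varepsilon_t$. The noise $\varepsilon_t$ is drawn independently from a zero-mean distribution $\nu$. The learner knows the prior and computes as if $\nu=\mathcal N(0,1)$. Any other assumed variance reduces to this one by scaling. We call $\nu$ *$1$-sub-Gaussian* if $\mathbb E e^{\lambda\varepsilon_t}\le e^{\lambda^2/2}$ for all $\lambda$. Examples with variance exactly one are uniform noise on $[-\sqrt3,\sqrt3]$ and *Rademacher* noise, which is uniform on $\{-1,1\}$.

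The optimal action is $A_*$, the gaps are $\Delta_a=\mu_{A_*}-\mu_a$, and $\Delta_{\min}=\min_{a\ne A_*}\Delta_a$. The *Bayes regret* and the gap complexity are
$$R(n)=\mathbb E\Big[\sum_{t=1}^n\Delta_{A_t}\Big],\qquad c_\Delta=\mathbb E\Big[\frac1{\max\{\Delta_{\min},1/n\}}\Big].$$
Suppose that every difference $\mu_a-\mu_{a'}$ has prior standard deviation at least $s$. Bounding its density and summing over pairs gives
$$c_\Delta\le K^2\big(1+(1+\log n)/s\big).\tag{1}$$

## 3 Algorithm

Let $x_a=\Sigma_0^{1/2}a$ and $V_t=I_d+\sum_{\ell<t}x_{A_\ell}x_{A_\ell}^\top$. Throughout, *posterior* means the Gaussian distribution that the learner computes. Under it, $\mu_a$ has mean and standard deviation
$$\hat\mu_{t,a}=a^\top\theta_0+x_a^\top V_t^{-1}\sum_{\ell<t}x_{A_\ell}(Y_\ell-A_\ell^\top\theta_0),\qquad \hat\sigma_{t,a}=\|x_a\|_{V_t^{-1}}.$$

BayesUCB (Kaufmann et al., 2012), in the form studied by Atsidakou et al. (2023), takes the action with the highest
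$$U_{t,a}=\hat\mu_{t,a}+\beta\hat\sigma_{t,a},\qquad \beta=\sqrt{2\log(1/\delta)}.$$
The standard choice is $\delta=1/n$. *Anytime BayesUCB* replaces $\beta$ by a sequence $\beta_t$. *Thompson sampling* draws a parameter from the posterior and takes the action with the highest sampled mean reward. We call the maximized quantity the *index* of an action.

## 4 Bayes Regret Bounds Under Non-Gaussian Noise

We start with an upper bound and then show that its dependence on $d$ cannot be avoided.

### 4.1 BayesUCB with Sub-Gaussian Noise

Let $\Lambda_n=\frac{\sigma_{\max}^2d}{\log(1+\sigma_{\max}^2)}\log\big(1+\frac{\sigma_{\max}^2n}d\big)$.

**Theorem 1.** *Let $\nu$ be $1$-sub-Gaussian and $\beta\ge1$. The Bayes regret of BayesUCB satisfies*
$$R(n)\le16\beta^2\Lambda_nc_\Delta+1+16\sigma_{\max}\Gamma n\delta,\qquad \Gamma=\big(2\beta(K+d)^{3/2}\log_2(2n)\big)^d.$$
*If $\nu=\mathcal N(0,1)$, the same bound holds with $\Gamma=K$.*

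The proof is in Appendix A.1. The Gaussian case is essentially Theorem 6 of Atsidakou et al. (2023). The noise affects only the last term, which we call the *failure term*. For $\delta=1/n$ and $K$ polynomial in $d\log n$, we have $\Gamma=n^{o(1)}$ whenever $d=o(\log n/\log\log n)$.

In a multi-armed bandit, each action is a separate one-dimensional problem, and the exponential factor disappears.

**Corollary 2.** *Let $\mathcal A$ be the canonical basis of $\mathbb R^K$ and $\Sigma_0=\sigma_0^2I_K$. Under the assumptions of Theorem 1,*
$$R(n)\le\mathbb E\Big[\sum_{a\ne A_*}\Big(\frac{16\beta^2}{\max\{\Delta_a,1/n\}}+\Delta_a\Big)\Big]+1+96\,\sigma_0K\beta\log_2(2n)\,n\delta.$$

The proof is in Appendix A.2. For $\delta=1/n$, the bound is $O(\log^2n)$ and its failure term is $O(\log^{3/2}n)$.

### 4.2 BayesUCB with Any Non-Gaussian Noise

Now we state our main result.

**Theorem 3.** *Let $\nu\ne\mathcal N(0,1)$ have zero mean and finite variance. There exist $c,C>0$, depending only on $\nu$, with the following property. For any $d\ge C$ and $\delta\le c$, there is a linear bandit with at most $d+1$ actions in the unit ball of $\mathbb R^d$, and $\Sigma_0=\sigma_0^2I_d$ with $\sigma_0\le13$, in which the Bayes regret of BayesUCB satisfies*
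$$R(n)\ge c\,n\min\Big\{1,\ \frac{\delta e^{cd}}{\log(1/\delta)}\Big\}\qquad\text{for all }n\ge1.$$
*Moreover, $c_\Delta\le CK^2(1+\log n)$ in this instance.*

The proof is in Appendix A.4. The regret comes from an event on which the optimal action is never taken. The distribution $\nu$ may share any finite number of moments with $\mathcal N(0,1)$ and be arbitrarily close to it in total variation. Only the constants change.

Take $\delta=1/n$ and let $d$ be a large multiple of $\log n$. Then the regret is $\Omega(n)$ under $\nu$, while Theorem 1 gives $O(\log^6n)$ in the same instance under Gaussian noise. This yields a characterization.

**Corollary 4.** *Let $\nu$ have zero mean and finite variance. BayesUCB with $\delta=1/n$ has a Bayes regret bound that is polynomial in $(d,K,\sigma_{\max},c_\Delta,\log n)$ over all linear bandits if and only if $\nu=\mathcal N(0,1)$.*

Multiplying the width by a constant does not help, because the regret in Theorem 3 is linear whenever $\beta^2$ is below a small multiple of $d$. Conversely, for $1$-sub-Gaussian noise and $K\le d+1$, taking $\beta^2$ of order $\log n+d\log(d\log n)$ ensures $\Gamma n\delta\le1$. So the $\sqrt d$ factor in frequentist widths returns as soon as the noise is not exactly Gaussian.

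### 4.3 BayesUCB with Rademacher Noise

For the noise in the experiment of Atsidakou et al. (2023), the logarithm in the base of $\Gamma$ is also necessary.

**Theorem 5.** *Let $\nu$ be Rademacher. There is an absolute constant $c>0$ such that, for any $\delta\le c$ and integer $1\le m\le\beta^2/16$, there is a linear bandit with $d=2m+2$, $K\le\log(1/\delta)$, and $\sigma_{\max}\le2\beta^2$ in which the Bayes regret of BayesUCB satisfies*
$$R(n)\ge n\delta\,\beta^{-12}\,(c\beta^2/m)^{m/4}\qquad\text{for all }n\ge1.$$
*Moreover, (1) holds with $s=\beta^{-6}$.*

The proof is in Appendix A.5. Let $\delta=1/n$, and let $d$ lie between a large constant and $(\log n)^{0.99}$. The regret in this instance is $(\log n)^{\Omega(d)}$, while the first term in Theorem 1 is at most a fixed power of $\log n$. Since $\Gamma=(\log n)^{O(d)}$, the worst-case failure term for $K\le\log n$ is $(\log n)^{\Theta(d)}$.

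### 4.4 Anytime BayesUCB and Thompson Sampling

The instances above depend on $\beta$. In a somewhat higher dimension, one instance defeats all common widths, and the construction also applies to posterior sampling.

**Theorem 6.** *Let $\nu\ne\mathcal N(0,1)$ be zero-mean and sub-Gaussian, with any variance proxy. There exists $C$, depending only on $\nu$, such that for any $n\ge C$ and each case below, some linear bandit with $d,K,\sigma_{\max}\le(\log n)^C$ has*
$$R(n)\ge n/(\log n)^C.$$

*(i) Anytime BayesUCB with $\sqrt{\log t}\le\beta_t\le\log n$ for $t\in[n]$. The instance is the same for all such sequences.*

*(ii) Thompson sampling.*

The proof is in Appendix A.6. Case (i) covers the widths of GP-UCB on a finite domain. With Gaussian noise, GP-UCB and Thompson sampling have $\tilde O(\sqrt n)$ regret guarantees in these instances (Srinivas et al., 2010; Russo and Van Roy, 2014).

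## 5 Comparison to Prior Works

### 5.1 Prior Lower Bounds

Hamidi and Bayati (2020) gave two examples where linear Thompson sampling has linear Bayes regret in dimension $O(\log n)$. In the first, the prior or noise variance is wrong, and changing action sets dictate what the learner measures. Its bias is proportional to the variance mismatch, so it vanishes when the variances are right. In the second, the action set is fixed but the prior is wrong.

We borrow their idea of stacking independent biased blocks and comparing their sum to a zero action. Our results hold with a correct prior, a correct variance, and a fixed action set all at once. They also cover optimistic algorithms. For Thompson sampling, these weaker assumptions cost us polylogarithmic factors in the dimension and regret.

Lattimore (2023) showed that frequentist widths of order $\sqrt{d\log n}$ are necessary in regression with adaptive covariates. That design is constructed for a fixed parameter, whereas ours is generated by BayesUCB itself under a random one. Fan and Glynn (2021) showed that optimized multi-armed bandit algorithms are fragile to a misspecified reward distribution. Their mechanism is a large deviation in the rewards of the optimal action. In our instances, that action is never observed.

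### 5.2 Prior Upper Bounds

The Gaussian-posterior bounds of Srinivas et al. (2010), Russo and Van Roy (2014), and Atsidakou et al. (2023) assume a correct likelihood. Simchowitz et al. (2021) bound the cost of a wrong prior. Liu et al. (2022) show that sufficiently diffuse Gaussian agents work in Bernoulli bandits, under an optimism condition that they verify for independent beta priors.

The concentration inequality behind Theorem 1 uses known tools: the method of mixtures (Abbasi-Yadkori et al., 2011) and barycentric spanners (Awerbuch and Kleinberg, 2004). A frequentist inequality of a similar shape appears in Lattimore and Szepesvári (2017). Our version is averaged over the prior, and its main role is to show how sharp the lower bounds are.

### 5.3 Technical Novelty

Under Gaussian noise, the error of the posterior mean is conditionally centered, so no adaptive choice can bias it. This property characterizes the Gaussian, in the spirit of Kagan et al. (1973). We use a Fourier identity to turn any departure from it into a threshold on one observation that is correlated with the error.

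The main step is to make the algorithm carry out that threshold test on its own. After the first observation in a block, two actions have equal posterior variances. Their bonuses cancel, and the choice between them is the desired test however large $\beta$ is. Taking either action then makes the whole block unattractive, so the bias is never corrected.

With Rademacher noise, a very weak observation can reveal a parameter exactly while barely moving the posterior. We let it select among many actions instead of two, which gives Theorem 5.

## 6 Conclusions

With independent actions, BayesUCB is robust to sub-Gaussian noise. With correlated actions, its polylogarithmic guarantee holds uniformly over instances only for Gaussian noise, even when the prior is correct.

Our lower bounds are worst-case constructions with unoptimized constants. We report no experiments and do not claim that the effect is visible in typical problems. Two questions remain open. The first is the $\log\log n$ gap in the dimension at which the regret becomes linear. The second is whether Thompson sampling with the correct prior and variance already fails in dimension $O(\log n)$.

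## A Proofs

We repeatedly use the standard bounds
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\bar\Phi(x)\le e^{-x^2/2},\qquad x\ge0.\tag{2}$$

### A.1 Proof of Theorem 1

Write $\theta=\theta_0+\Sigma_0^{1/2}\vartheta$ with $\vartheta\sim\mathcal N(0,I_d)$, and let $S_t=\sum_{\ell<t}x_{A_\ell}\varepsilon_\ell-\vartheta$. Then $\hat\mu_{t,a}-\mu_a=x_a^\top V_t^{-1}S_t$. Hence $|\hat\mu_{t,a}-\mu_a|\le B\hat\sigma_{t,a}$, where $B=\max_{t\le n}\|S_t\|_{V_t^{-1}}$.

**Lemma 7.** *For any policy that does not see future noise, $\mathbb E(B-\beta)^+\le4\Gamma\delta$. Only actions with $x_a\ne0$ need to be counted in $K$.*

*Proof.* For each $\lambda$, the process $\exp(\lambda^\top S_t-\|\lambda\|_{V_t}^2/2)$ is a supermartingale in the filtration that includes $\vartheta$. Its mean at $t=1$ is one because the prior is correct. Fix $H\succ0$ and integrate over $\lambda\sim\mathcal N(0,\beta^2H^{-1})$. This gives the supermartingale
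$$G_t^H=\det(I_d+\beta^2H^{-1}V_t)^{-1/2}\exp\Big(\tfrac12\|S_t\|^2_{(V_t+H/\beta^2)^{-1}}\Big).$$
By Ville's inequality, $\mathbb P(\sup_tG_t^H\ge u)\le1/u$.

Now fix a round $t\le n$. List the canonical basis vectors and, for each action taken $N_a\ge1$ times so far, the vector $2^{\lfloor\log_2N_a\rfloor/2}x_a$. Their outer products sum to a matrix $V'$ with $V'\preceq V_t\preceq2V'$. Choose $d$ listed vectors with the largest absolute determinant, and let $H$ be the sum of their outer products. Then $H\preceq V_t$.

By Cramer's rule, every listed vector $w$ has coefficients in $[-1,1]$ in the chosen basis, so $\|w\|_{H^{-1}}^2\le d$. Thus $\operatorname{tr}(H^{-1}V_t)\le2d(K+d)$, and the AM-GM inequality gives
$$G_t^H\ge\big(3\beta^2(K+d)\big)^{-d/2}\exp\Big(\frac{\beta^2}{2(\beta^2+1)}\|S_t\|_{V_t^{-1}}^2\Big).$$
The matrix $H$ lies in a deterministic family of size at most $((K+d)\log_2(2n))^d$. A union bound yields
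$$\mathbb P(B\ge x)\le\Gamma\exp\Big(-\frac{\beta^2x^2}{2(\beta^2+1)}\Big).$$
The integral over $x\ge\beta$ is at most $(2/\beta)\,\Gamma e^{1/2}\delta\le4\Gamma\delta$. ∎

Let $E_t=\max_a(|\hat\mu_{t,a}-\mu_a|-\beta\hat\sigma_{t,a})^+$. Since $U_{t,A_*}\le U_{t,A_t}$, we have $\Delta_{A_t}\le2\beta\hat\sigma_{t,A_t}+2E_t$. There are three cases.

**Case 1: $\Delta_{A_t}\le1/n$.** These rounds contribute at most $1$.

**Case 2: $\Delta_{A_t}\le4E_t$.** Since $E_t\le\sigma_{\max}(B-\beta)^+$, Lemma 7 bounds the contribution by $16\sigma_{\max}\Gamma n\delta$. With Gaussian noise, the posterior is the true conditional distribution, and so $\mathbb E E_t\le K\sigma_{\max}\delta$.

**Case 3: Neither holds.** Then $\max\{\Delta_{\min},1/n\}\le\Delta_{A_t}\le4\beta\hat\sigma_{t,A_t}$. Therefore
$$\Delta_{A_t}\le\frac{16\beta^2\hat\sigma_{t,A_t}^2}{\max\{\Delta_{\min},1/n\}}.$$
The elliptical potential lemma (Atsidakou et al., 2023, Lemma 10, applied to the vectors $x_a$) states that $\sum_{t\le n}\hat\sigma_{t,A_t}^2\le\Lambda_n$ for every action sequence. Adding the three cases proves the theorem. ∎

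### A.2 Proof of Corollary 2

Apply Lemma 7 to each coordinate separately, with $d=K=1$. This gives $\mathbb EE_t\le24\sigma_0K\beta\log_2(2n)\delta$, which handles Case 2. In Case 3, an action $a$ that was taken $N\ge1$ times satisfies $\Delta_a\le4\beta/\sqrt N$. So it is taken in at most $1+16\beta^2/\Delta_a^2$ such rounds. ∎

### A.3 Biased Blocks

We specify instances by writing their mean rewards as affine functions of $r$ independent Gaussians. This is a linear bandit in dimension $r+1$, with one deterministic coordinate.

Suppose that there are exactly $r$ nonzero actions and that their mean rewards have a nonsingular covariance. Then the offsets can be absorbed into $\theta_0$. In this case, we can take $d=r$, $\Sigma_0=\sigma_{\max}^2I_d$, and actions in the unit ball. Unused coordinates can always be added.

Each instance contains $m$ independent *blocks* of actions, a *target* action, and the zero action. Because of the zero action, no action with a negative index is ever taken. Until the target is taken, the posterior factorizes over the blocks. We draw the noises $\varepsilon,\varepsilon'$ of the first two observations in each block in advance, which does not change the law of the process.

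Theorems 3 and 6 use the following block, with parameters $\tau\ge2$, $M>0$, and $y\in\mathbb R$. Let $\xi,W\sim\mathcal N(0,\tau^2)$ and $T\sim\mathcal N(0,1)$ be independent. There are three actions:
$$\mu_u=-M+2\xi+T,\qquad\mu_{v^\pm}=-M+W\pm(\xi-y).$$
The block starts in *stage 0* and enters *stage 1* when $u$ is taken. It is *finished* when $v^S$ is taken next, for some sign $S$. Define
$$Y=2\xi+T+\varepsilon,\qquad g=\frac{\tau^2}{2\tau^2+1},\qquad\Xi=\xi-gY.$$
In stage 1, $\xi$ has posterior $\mathcal N(gY,g)$, and $W$ is independent of it and keeps its prior. When the block is finished, the posterior mean of $W$ is
$$\hat W=g'I,\qquad I=W+S\Xi+\varepsilon',\qquad g'=\frac{\tau^2}{\tau^2+g+1}\in[\tfrac12,1].$$

The posterior standard deviations are below. The last entry uses that $\mu_{v^{-S}}-\mu_{v^S}=-2S(\xi-y)$.

| | Stage 0 | Stage 1 | Finished |
|---|---|---|---|
| $u$ | $\sqrt{4\tau^2+1}$ | $\le1$ | $\le1$ |
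| $v^\pm$ | $\sqrt2\,\tau$ | $\sqrt{\tau^2+g}$ | $\le1+2\sqrt g\le3$ |

Let $D=|y|+4(|\xi|+|W|+|T|+|\varepsilon|+|\varepsilon'|)$, and call the block *regular* if $D\le M/10$. The two updates move the posterior mean of any block action by at most $|Y|$ and $|I|$, respectively, and $|y|+|Y|+|I|\le D$. So in a regular block, all true and posterior mean rewards in the three stages are at most $-0.9M$, and $|\hat W|\le M/10$.

**Lemma 8.** *Consider a regular block and widths $0\le\beta_t\le M/4$. Until the target is taken, BayesUCB can only take $u$ once, then $v^S$ once with $S=\operatorname{sign}(gY-y)$, and then no action of the block. While the block is unfinished, its highest UCB is at least $\beta_t\tau-M$.*

*Proof.* Suppose that $v^\pm$ has a nonnegative UCB in stage 0. Then $\sqrt2\tau\beta_t\ge0.9M$, so the UCB of $u$ exceeds it by at least $(2-\sqrt2)\tau\beta_t-|y|>0$.

In stage 1, the UCB of $u$ is negative. The actions $v^\pm$ have equal bonuses, and the better one has posterior mean $-M+|gY-y|$. Ties have probability zero.

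In a finished block, all UCBs are at most $-0.9M+3\beta_t<0$. The last claim follows by considering $u$ in stage 0 and $v^S$ in stage 1. ∎

To cover Thompson sampling as well, we compute the bias for a randomized sign. Let $\chi$ be the characteristic function of $\nu$ and $\psi(x)=\chi'(x)+x\chi(x)$. Note that $\psi\equiv0$ if and only if $\nu=\mathcal N(0,1)$.

**Lemma 9.** *Let $\zeta$ be an independent variable with finite variance, $Q=gY+\zeta$, and $S=\operatorname{sign}(Q-y)$. Then $\mathbb E\hat W=2g'f(y)$, where $f(y)=\mathbb E[\Xi\,\mathbb 1\{Q>y\}]$ satisfies*
$$\omega\int e^{i\omega y}f(y)\,dy=g\,e^{-(4\tau^2+1)g^2\omega^2/2}\,\psi(g\omega)\,\mathbb Ee^{i\omega\zeta}.\tag{3}$$

*Proof.* The first claim holds because $W$, $\varepsilon'$, and $\Xi$ have zero mean.

Let $\kappa(x)=e^{-(4\tau^2+1)x^2/2}$, so that $\mathbb Ee^{ixY}=\kappa(x)\chi(x)$. Gaussian integration by parts and differentiation give
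$$\mathbb E[\xi e^{ixY}]=2i\tau^2x\kappa\chi,\qquad\mathbb E[Ye^{ixY}]=i(4\tau^2+1)x\kappa\chi-i\kappa\chi'.$$
Since $2\tau^2-g(4\tau^2+1)=g$, we get $\mathbb E[\Xi e^{ixY}]=ig\kappa(x)\psi(x)$.

Finally, $f(y)=\mathbb E[\Xi(\mathbb 1\{Q>y\}-\mathbb 1\{0>y\})]$ and $\mathbb E|\Xi Q|<\infty$. By Fubini's theorem, $i\omega\int e^{i\omega y}f(y)\,dy=\mathbb E[\Xi e^{i\omega Q}]$. Setting $x=g\omega$ proves (3). ∎

### A.4 Proof of Theorem 3

**Instance.** Take $\tau=6$, $M=5\beta$, and $\zeta=0$. By (3), there is $y$ with $f(y)\ne0$, and it depends only on $\nu$. Write $\mathbb E\hat W=\varsigma b$ with $b>0$ and $\varsigma=\pm1$. The laws of $\hat W$ and $D$ do not depend on $\beta$. Define the constants $c_1=b^2/(32\tau^2)$ and $C_1=b+\mathbb E|\hat W|+1$, and set
$$m=\min\Big\{\Big\lfloor\frac{d-1}3\Big\rfloor,\Big\lfloor\frac{\beta^2}{c_1}\Big\rfloor\Big\},\qquad x=\frac{c_1m}\beta\le\beta,\qquad s=\frac b{8x},\qquad\gamma=\frac x{C_1}.$$
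The target has mean reward $\gamma X$, where
$$X=\frac b2-\beta s-\frac\varsigma m\sum_{i=1}^mW_i+sZ$$
and $Z\sim\mathcal N(0,1)$ is independent.

The $3m+1$ nonzero actions have a nonsingular covariance. The prior standard deviation of the target is at most $(b/8+\tau\sqrt{c_1})/C_1\le1$, so $\sigma_{\max}=\sqrt{145}\le13$. All differences of mean rewards have standard deviation at least $\gamma s=b/(8C_1)$, so (1) gives the claim on $c_\Delta$.

**Good event.** Let $\mathcal G$ be the event that all blocks are regular and
$$\Big|\frac1m\sum_iW_i\Big|\le\frac b4,\qquad\frac\varsigma m\sum_i\hat W_i\ge\frac{3b}4,\qquad\frac1m\sum_i|\hat W_i|\le\mathbb E|\hat W|+1.$$
Since $\mathbb ED^2<\infty$ and $m\le\beta^2/c_1$, we have $m\,\mathbb P(D>\beta/2)\to0$ as $\beta\to\infty$. Together with the law of large numbers, this gives $\mathbb P(\mathcal G)\ge1/2$ once $d$ and $\beta$ exceed constants depending on $\nu$. The event is independent of $Z$.

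**The target is never taken on $\mathcal G$.** Its bonus, divided by $\gamma$, is at most
$$\beta\sqrt{s^2+\tau^2/m}\le\beta s+\frac{\beta\tau^2}{2ms}=\beta s+\frac b8.$$
So until the target is taken, its UCB is at most
$$\gamma\Big(\frac{5b}8-\frac\varsigma m\sum_{i\text{ finished}}\hat W_i\Big)<\gamma C_1\le\beta.$$
By Lemma 8, any unfinished block has a UCB of at least $\beta$. Thus the target is not taken before all blocks finish. After that, its UCB is at most $-\gamma b/8$ and all block UCBs are negative. The zero action is then taken forever, and the posterior no longer changes.

**Regret.** On $\mathcal G\cap\{Z\ge\beta-x\}$, we have $X\ge b/4-sx=b/8$, and all other mean rewards are nonpositive. Therefore
$$R(n)\ge\frac{bx}{16C_1}\,n\,\bar\Phi(\beta-x).$$
If $m=\lfloor\beta^2/c_1\rfloor$, then $\beta-x\le c_1/\beta$ and $R(n)\ge cn$. Otherwise $m=\lfloor(d-1)/3\rfloor$. Using $(\beta-x)^2\le\beta^2-\beta x$, $x\ge c_1/\beta$, and (2), we get $R(n)\ge c\,n\delta e^{c_1m/2}/\beta^2$. Decreasing $c$ completes the proof. ∎

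### A.5 Proof of Theorem 5

Throughout, $\beta$ exceeds a large absolute constant.

**Instance.** Let
$$J=\lfloor(\beta^2/m)^{1/4}\rfloor\ge2,\qquad\eta=1/J,\qquad\rho^2=\frac1{1+\eta^2}\ge\frac45,\qquad\tau=\beta^2.$$
Note that $mJ^4\le\beta^2$ and $J^2\le\beta$. A block has independent $\xi\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,\tau^2)$, and actions $u,v_1,\dots,v_J$ with
$$\mu_u=\frac{\eta^2}4-\beta\eta-\eta\xi,\qquad\mu_{v_j}=-M_j+j\xi-W,$$
$$M_j=\beta\sqrt{\tau^2+j^2\rho^2}+\eta\rho^2j+\eta^2\rho^2j^2/2.$$
The target has mean reward $\gamma(\sum_iW_i+\beta Z-\beta^2)$, where $\gamma=\beta^{-7}$ and $Z\sim\mathcal N(0,1)$ is independent. Thus $d=2m+2$, $K=m(J+1)+2\le\beta^2/2$, and $\sigma_{\max}\le2\beta^2$. All differences of mean rewards have standard deviation at least $\gamma\beta=\beta^{-6}$.

Call a block *good* if $\varepsilon=-1$, $\xi\in[1,J]$, and $|W|\le\beta\tau/9$. All mean rewards in a good block are negative. We follow such a block through its stages.

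**Stage 0.** The UCB of $u$ is $\eta^2/4$. The UCB of each $v_j$ is negative, because
$$\beta\big(\sqrt{\tau^2+j^2}-\sqrt{\tau^2+j^2\rho^2}\big)\le\frac{\beta j^2\eta^2\rho^2}{2\tau}\le\frac{\eta^2\rho^2j^2}2.$$

**Stage 1.** After $u$ is taken, $\xi$ has posterior variance $\rho^2$ and mean $\hat\xi=\eta\rho^2(1+\eta\xi)\in[\eta/2,2\eta]$. The UCB of $u$ is at most $-\eta^2/4$. The UCB of $v_j$ is exactly $\eta^2\rho^2(j\xi-j^2/2)$. It is maximized by the integer $j$ nearest to $\xi$, for which
$$j\xi-j^2/2\ge\xi^2/2-1/8.\tag{4}$$
In particular, that UCB is at least $\eta^2/4$.

**Finished.** The second observation exceeds its posterior mean by $I=j(\xi-\hat\xi)-W+\varepsilon'$, and $|I|\le\beta\tau/8$. It moves $\hat\xi$ by at most $J|I|/\tau^2\le\eta/8$, so the UCB of $u$ stays negative.

The posterior mean of $W$ is $\hat W=-g_jI$ with $g_j=\tau^2/(\tau^2+j^2\rho^2+1)$, and its variance is at most $j^2+1$. Every $v_k$ has posterior standard deviation at most $1+J$. Hence its UCB is at most $-\beta\tau+3+\beta\tau/8+\beta(1+J)<0$.

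Moreover, $W-\hat W=j(\xi-\hat\xi)+\varepsilon'-(1-g_j)I$, where $j\hat\xi\le2$ and $(1-g_j)|I|\le1/4$. By (4),
$$W-\hat W-(j^2+1)/2\ge\xi^2/2-4.\tag{5}$$

**The target.** Suppose that all blocks are good. Until the target is taken, its UCB is at most
$$\gamma\big(m\beta\tau/8+\beta\sqrt{\beta^2+m\tau^2}\big)\le\beta^{-2}<\eta^2/4.$$
So all blocks finish first. Since $\beta\sqrt{\beta^2+v}\le\beta^2+v/2$, the UCB of the target is then at most $\gamma L$, where
$$L=\sum_i\big(\hat W_i+(j_i^2+1)/2\big).$$
If $L\in[-1,0)$, the target is never taken. Let $x=\sum_i\xi_i^2/2-6m$. If also $Z\ge\beta-x/\beta$, then (5) shows that its mean reward is at least $\gamma$.

**Probability.** Condition on all $\xi_i\in[1,J]$, on $\varepsilon_i=-1$, and on $\varepsilon_i'$. Then $L$ is Gaussian, with absolute mean at most $3mJ^2\le\tau$ and standard deviation in $[\tau/2,\beta^3]$. Also $\mathbb P(\max_i|W_i|>\beta\tau/9)\le2me^{-\beta^2/162}$. So with conditional probability at least $c\beta^{-3}$, all blocks are good and $L\in[-1,0)$.

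Next, $|x|\le2mJ^2\le\beta^2/2$ and $x^2/(2\beta^2)\le2m$. By (2),
$$\bar\Phi(\beta-x/\beta)\ge\frac{c\,\delta}\beta\exp\Big(\sum_i\frac{\xi_i^2}2-8m\Big).$$
The factor $\exp(\sum_i\xi_i^2/2)$ cancels the exponent in the prior density of the $\xi_i$. Integrating over $[1,J]^m$, and paying $2^{-m}$ for the noise, gives
$$R(n)\ge c\,n\gamma\,\delta\beta^{-4}\Big(\frac{J-1}{2e^8\sqrt{2\pi}}\Big)^m.$$
Since $J-1\ge(\beta^2/m)^{1/4}/3$, the claim follows. ∎

### A.6 Proof of Theorem 6

All asymptotic statements are for $n\to\infty$ with $\nu$ fixed. Since $\nu$ is sub-Gaussian, $\psi$ is entire, and it is not identically zero. So $|\psi(x)|\ge c|x|^k$ near zero for some integer $k\ge1$. We use the block of Appendix A.3 with
$$\tau=\log n,\quad m=\lceil\tau^{2k+7}\rceil,\quad z=A\sqrt{\log m},\quad M=\tau z,\quad t_0=\lceil m^{2A^2}\rceil,$$
where the constant $A\ge6$ is chosen in Step 2.

**Step 1: The sign.** In case (i), take $\zeta=0$. In case (ii), we define a *reference process* in which each block runs alone and draws a posterior sample in every round. In stage 0, it takes $u$ when the sample of $u$ is positive. In stage 1, it takes the better of $v^\pm$ when that sample is positive. We say that the block *fires* in these two rounds.

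Let $x=gY-y$, and let $r$ be the sampled value of $\xi-y$ in stage 1. Conditioned on firing, $r$ has density proportional to $e^{-(r-x)^2/(2g)}w(|r|)$, where $w(|r|)=\bar\Phi((M-|r|)/\tau)$. Let $F(x)$ be the probability that $r>0$ under this density. This is an exponential family in $x$, so $F$ is continuous and increasing. By symmetry, $F(-x)=1-F(x)$.

For $x>0$ and without the weight $w$, we have $\mathbb P(r>0\mid|r|)=(1+e^{-2x|r|/g})^{-1}$. Both this function and $w$ increase in $|r|$, so Chebyshev's association inequality gives $1-F(x)\le\bar\Phi(x/\sqrt g)$. Thus $F$ is the distribution function of a symmetric variable $\zeta$ whose tails are at most those of $\mathcal N(0,1/2)$. Its law does not depend on $y$, and the sign has the form required by Lemma 9.

**Step 2: The bias.** Setting $\omega=1/\tau$ in (3) gives $\int|f|\ge c\tau^{1-k}$. Since $\Xi=\xi/(2\tau^2+1)-g(T+\varepsilon)$, it has zero mean and bounded variance. Also, $Q$ is sub-Gaussian at scale $O(\tau)$. By the Cauchy-Schwarz inequality,
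$$|f(y)|\le C\,\mathbb P(|Q|\ge|y|)^{1/2}\le Ce^{-y^2/(C\tau^2)}.$$
So for a large constant $C'$, the region $|y|>C'\tau\sqrt{\log\tau}$ contributes $o(\tau^{1-k})$ to the integral. Hence some $|y|\le C'\tau\sqrt{\log\tau}$ has $|f(y)|\ge\tau^{-k-1}$.

Fix this $y$ and write $\mathbb E\hat W=\varsigma b$, where $\tau^{-k-1}\le b\le C$. None of these constants depends on $A$. So we can choose $A$ such that all $m$ blocks are regular with probability $1-o(1)$.

**Step 3: The instance.** Let $h=1/t_0$, $z_0=2+2\sqrt{\log t_0}$, and $\gamma=h/(2M)$. Let $Z,Z'$ be independent standard normals. The target has mean reward $\gamma X$, where
$$X=\frac b2-\frac\varsigma m\sum_iW_i+\frac{\tau Z}{\sqrt m}.$$
We add one more action, the *shield*, with mean reward $h(z_0+Z')$. It keeps the target from being taken while the blocks wait for their turn.

From now on, we condition on $Z'\in[-z_0-1,-z_0]$, which has probability at least $t_0^{-3}$. The following events hold with conditional probability $1-o(1)$.

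- (a) All blocks are regular, $X\ge b/4$, and $\frac\varsigma m\sum_i\hat W_i\ge3b/4$. Here the $\hat W_i$ are the i.i.d. values from Lemma 8 or the reference process. The last two claims follow from Chebyshev's inequality, since $\tau^2/(mb^2)\to0$.
- (b) In all $n$ rounds, every index is within $2\tau$ posterior standard deviations of its posterior mean. For Thompson sampling, this fails with probability at most $2Kne^{-2\tau^2}$.
- (c) In the first $t_0$ rounds, the index of the shield is in $[h,\eta]$, where $\eta=h(z_0+1+2\tau)$.

To see (c), note that after $N\le t_0$ observations of the shield, the posterior mean of $Z'$ is $(Nh^2Z'+h\sum_{j\le N}\varepsilon_j)/(1+Nh^2)$. By Kolmogorov's inequality, it stays in $[-1,1]$ with probability $1-o(1)$. Then the UCB is at least $h$, and a sample is below $h$ with probability at most $\bar\Phi(z_0-2)\le t_0^{-2}$ per round. The upper bound follows from (b).

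The posterior standard deviation of $X$ is at most $\tau\sqrt{2/m}\le b/(16\tau)$. So, as long as the blocks follow their stages and the target has not been taken, its index is at most
$$\gamma\Big(\frac{5b}8-\frac\varsigma m\sum_{i\text{ finished}}\hat W_i\Big)\le\gamma M=\frac h2.\tag{6}$$
This is below the index of the shield in the first $t_0$ rounds. We now show that the blocks follow their stages and finish by round $t_0$.

**Step 4: Anytime BayesUCB.** Lemma 8 applies because $\beta_t\le\tau\le M/4$. For $t\ge t_0/2$, we have $\beta_t\ge1.1z$, so every unfinished block has a UCB of at least $0.1M>\eta$. Since $m=o(t_0)$, all blocks finish by round $t_0$.

**Step 5: Thompson sampling.** Drive the algorithm and the reference process with the same standard normal variables. Condition on the parameters and noises of the blocks, all of them regular. The probabilities in one round are as follows.

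- A block in stage 0 fires with probability $p=\bar\Phi(M/\sqrt{4\tau^2+1})=m^{-A^2/8+o(1)}$.
- In stages 0 and 1, a sample of $v^\pm$ is positive with probability at most $p'=2\bar\Phi(0.9z/\sqrt2)\le2m^{-A^2/5}\le p$.
- A block in stage 1 fires with probability at least $q=\bar\Phi(z)=m^{-A^2/2+o(1)}$.

There are $2m$ firings in total. Therefore each of the following has probability $o(1)$ in the reference process.

1. A sample of $v^\pm$ is positive in stage 0. The probability is at most $mp'/p$.
2. Two blocks fire in the same round. The probability is at most $2m^2p$.
3. A firing sample is at most $\eta$. Condition on the sampled $\xi$ if the block is in stage 1. By (2), the hazard rate of the sample on $[0,\eta]$ is at most $(1+(M+\eta)/\tau)/\tau\le1$. So the probability is at most $2m\eta$.
4. A block is unfinished after round $t_0$. The probability is at most $2me^{-q\lfloor t_0/2\rfloor}$.

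By (b), the index of $u$ in stage 1 and all indices in finished blocks are at most $-0.9M+6\tau<0$. Outside events 1 to 4, a firing action therefore has the highest index, and all other block actions have negative indices. By induction on rounds, Thompson sampling takes the same block actions as the reference process, and all blocks finish by round $t_0$.

**Step 6: Regret.** Once all blocks are finished, their indices are negative through round $n$. By (a) and (6), so is the index of the target. Thus the target is never taken. Its mean reward is at least $\gamma b/4$, and all other mean rewards are nonpositive. Removing the conditioning on $Z'$ gives
$$R(n)\ge\frac1{2t_0^3}\cdot\frac{\gamma b}4\,n.$$
The quantities $t_0$, $1/\gamma$, $1/b$, $d$, $K$, and $\sigma_{\max}$ are all bounded by a power of $\log n$ that depends only on $\nu$. ∎
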